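\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\T}{\mathbb{T}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\Z}{\mathfrak{Z}}
\newcommand{\Dt}{{}^{C}\!D^{\alpha}_{t}}
\newcommand{\one}{\mathbf{1}}

\title{Zero-Cost Approximate Controllability for a Class of Fractional Systems
with Delayed Higher-Order Derivatives}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider diffusion equations of Caputo order $0<\alpha\le1$ with a distributed
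multi-delay control and a smooth nonlinearity that depends on spatial derivatives
of the state at delayed times. The delays vanish at $t=0$. Suppose that one delayed
derivative has order at least three and dominates the others. Under a nondegeneracy
and a range condition on the nonlinearity, we determine exactly which trajectories
can be approximated, starting from a smooth reference solution, by additional
controls that are arbitrarily small in $C^\infty$ and act only during an
arbitrarily short initial time. For bounded nonlinearities, such as $\sin$, they
are the solutions of a differential inclusion. For a class of monotone ones,
such as $\operatorname{arsinh}$, they are all continuous paths with the given
initial value. The order three is sharp: with Lipschitz nonlinearities of order at
most two, and contracting delays in the second-order terms, only the reference is
obtained. For one delay on the circle, zero data and nonlinearities with bounded
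derivatives, four scalar controls of unrestricted size approximate the same
trajectories after they have been switched off.
\end{abstract}

\section{Introduction}

This paper deals with the fractional multi-delay control system
\begin{equation}\label{eq:sys}
\Dt u+Au=\Phi(t,x,W_\delta u)+V_\sigma\mu
\end{equation}
with the initial condition
\begin{equation}\label{eq:ic}
u(0)=u_0 .
\end{equation}
Here $0<\alpha\le1$, $t\in J=[0,a]$, and $x$ ranges over $\Omega$, which is either a
smooth bounded domain of $\R^d$, with Dirichlet conditions, or the torus
$\T^d=(\R/2\pi\mathbb Z)^d$. The diffusion is $A=-\kappa(x)\Delta$, with $\kappa>0$ on
$\overline\Omega$, and
\[
W_\delta u(t)=\bigl(A_1u(\delta_1(t)),\dots,A_pu(\delta_p(t))\bigr),\qquad
V_\sigma\mu(t)=\sum_{j=1}^q b_j\,\mu(\sigma_j(t)),
\]
where $A_i$ is a linear differential operator in $x$ of order $k_i$. The functions
$\kappa$, $b_j$ and the coefficients of the $A_i$ are real and belong to
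$C^\infty(\overline\Omega)$, and $\Phi\in C^\infty(J\times\overline\Omega\times\R^p,\R)$.
Throughout, the delay arguments $\delta_i,\sigma_j:J\to J$ are smooth, vanish at $0$,
have positive derivatives on $J$, and satisfy $\delta_i(t)<t$ and $\sigma_j(t)\le t$
for $t>0$.

Approximate controllability of semilinear fractional systems is usually deduced
from that of the linear part, by combining the resolvent condition of \cite{BM}
with a fixed point theorem; see \cite{KS,SRM}. Debbouche and Torres \cite{DT}
followed this route for systems with several state and control delays and a
nonlocal initial condition. Their example has an unusual feature: the diffusion
has order two, but the nonlinearity contains $\partial_x^iu(x,\sin(t/i))$ for all $i$
up to an arbitrary $p$. These derivatives are not continuous on the space in which
the fixed point is sought, so that method cannot describe their effect. We take
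the model from \cite{DT}, but use none of its results.

For linear fractional diffusion, approximate controllability is proved in
\cite{FY}, and obstructions to null controllability in \cite{CEM,LZ}. Parabolic
equations with a delay in terms of the same order as the diffusion are studied
in \cite{DKS,Ish}, and ill-posedness caused by a delay in the leading term in
\cite{DQR}. The work closest to \eqref{eq:sys} is that of Kawagishi and Yamanaka
\cite{KY1,KY2}. They treat the Cauchy problem in Gevrey classes, for $\alpha=1$ and
without control, when derivatives of any order are taken at a contracted time.

A nonlinearity can also create controllability. The method of Agrachev and
Sarychev \cite{AS} exploits this, and it has been developed for parabolic equations
with a polynomial leading nonlinearity in \cite{BDP,Ner}. Those results steer the
final state, by controls whose size is not restricted.

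Our aim is to show that delayed derivatives of order at least three can make the
control of the whole trajectory free of cost. Fix a reference solution, smooth for
$t>0$, for instance the rest state. We say that a path is reachable at zero cost if
it can be approximated, uniformly on $J$, by adding controls that are arbitrarily
small in $C^\infty$ and supported arbitrarily close to $t=0$. We prove three results.
\begin{enumerate}
\item Suppose that the least delayed control acts on all of $\Omega$, that a term of
order at least three dominates, and that $\Phi$ satisfies a nondegeneracy and a range
condition; these are (H$_1$)--(H$_3$) below. For bounded $\Phi$, the paths reachable
at zero cost are exactly the solutions of \eqref{eq:sys} with $\Phi$ replaced by an
arbitrary source with values in $[\inf\Phi,\sup\Phi]$. For monotone $\Phi$ with no
affine bound from either side, they are all continuous paths starting at $u_0$
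(Theorem~\ref{thm:main}).
\item If all orders are at most two, $\Phi$ is Lipschitz, and $\delta_i'(0)<1$ in the
second-order terms, then only the reference is reachable at zero cost
(Theorem~\ref{thm:low}). For one delay and an increasing Lipschitz nonlinearity,
this leads to a necessary and sufficient condition (Corollary~\ref{cor:iff}).
\item For one delay on the circle, starting from rest, and for $\Phi$ with bounded
derivatives, the paths in the first result can be approximated on $[\epsilon,a]$ by
four scalar controls supported in $(0,\epsilon)$ (Theorem~\ref{thm:four}). These
controls need not be small. The linear part then reaches only a four-dimensional
subspace.
\end{enumerate}
We are not aware of earlier results of this kind, even for $\alpha=1$. We do not treat
the nonlocal condition of \cite{DT}. Our solutions are those given by the method
of steps, which agree with the reference until the added control starts to act.

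The mechanism is as follows. Each passage through a delayed term of order $k$
multiplies an oscillation of frequency $\lambda$ by $\lambda^{k-2}$, and a delay that
vanishes at $t=0$ provides as many passages as we like. A tiny early oscillation can
therefore be timed to reach size one on a chosen interval, where $\Phi$ converts it
into a prescribed mean source. The steering of sensitive systems by small
perturbations goes back to \cite{SOGY}. Our use of fast oscillations is borrowed
from convex integration \cite{Gro}, and the bounded case is in the spirit of
\cite{Alb}. The third result also uses the Fourier representation by ridge functions
familiar from neural networks \cite{IM,LLPS}.

Section~\ref{sec:2} collects the linear theory and defines the solutions.
Section~\ref{sec:3} contains the theorems and their proofs. In Section~\ref{sec:4}
they are applied to the equation of \cite{DT}.

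\section{Preliminaries}\label{sec:2}

Let $H=L^2(\Omega;\kappa^{-1}dx)$, with norm $\|\cdot\|$, and let $\|\cdot\|_J$ be the
norm of $C(J,H)$. The operator $A$ is self-adjoint and nonnegative in $H$, with compact
resolvent and eigenvalues $\Lambda_n$. The semigroup $Q(t)=e^{-tA}$ is contractive in
every $L^r(\Omega;\kappa^{-1}dx)$. We denote by $\D$ the space of functions in
$C^\infty(J\times\overline\Omega)$ that vanish for $t$ near $0$.

\begin{definition}
For $\beta>0$ put $I^\beta f(t)=\Gamma(\beta)^{-1}\int_0^t(t-s)^{\beta-1}f(s)\,ds$, and
put $I^0f=f$. The Caputo derivative is $\Dt f=\partial_tI^{1-\alpha}(f-f(0))$.
On $\D$ it equals $I^{1-\alpha}\partial_t$.
\end{definition}

In terms of Mittag-Leffler functions, set $S_\alpha(t)=E_{\alpha,1}(-t^\alpha A)$,
$T_\alpha(t)=E_{\alpha,\alpha}(-t^\alpha A)$ and
\[
Kg(t)=\int_0^t(t-s)^{\alpha-1}T_\alpha(t-s)g(s)\,ds .
\]
We use the following standard facts \cite{KST,ZJ}. For $\Lambda\ge0$, the kernel
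$t^{\alpha-1}E_{\alpha,\alpha}(-\Lambda t^\alpha)$ is nonnegative and has Laplace transform
$(s^\alpha+\Lambda)^{-1}$. Convolution with it gives the unique solution of
$\Dt w+\Lambda w=g$, $w(0)=0$. Moreover $T_1=Q$, and for $\alpha<1$,
\begin{equation}\label{eq:sub}
T_\alpha(t)=\alpha\int_0^\infty\theta\,\zeta_\alpha(\theta)\,Q(t^\alpha\theta)\,d\theta ,
\end{equation}
where $\zeta_\alpha$ is a probability density with finite mean. In particular,
$T_\alpha(t)$ is uniformly bounded in $L^r(\Omega)$.

\begin{lemma}\label{lem:K}
The operator $K$ has the following properties.
\begin{enumerate}
\item If $2\le r<\infty$ and $r>1/\alpha$, then $K:L^r(J\times\Omega)\to C(J,H)$ is compact.
\item If $g\in\D$, then $w=Kg$ is the unique element of $\D$ that satisfies the
boundary condition and $\Dt w+Aw=g$. For $1<r<\infty$, $t\in J$ and integers $j,n\ge0$,
\begin{equation}\label{eq:reg}
\sup_{s\le t}\|\partial_t^jw(s)\|_{W^{n,r}}\le
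C\sum_{i\le j+n}\,\sup_{s\le t}\|\partial_t^ig(s)\|_{W^{(n-2)_+,r}} .
\end{equation}
\end{enumerate}
\end{lemma}

\begin{proof}
(1) H\"older's inequality gives boundedness. Let $\Pi_n$ project onto the first $n$
eigenfunctions. Then $K\Pi_n$ is compact by the Arzel\`a--Ascoli theorem. Since
$E_{\alpha,\alpha}(-s)\to0$ as $s\to\infty$, H\"older's inequality and dominated
convergence give $\|K-K\Pi_n\|\to0$.

(2) As $g$ vanishes near $t=0$, we have $\partial_t^jw=K\partial_t^jg$. This gives
\eqref{eq:reg} for $n=0$. Expansion in eigenfunctions gives uniqueness, and shows that
$\partial_t^jw(t)\in D(A)$ with
\[
A\partial_t^jw=\partial_t^jg-I^{1-\alpha}\partial_t^{j+1}w .
\]
Repeated use of elliptic regularity yields $w\in\D$. For smooth $v$ satisfying the
boundary condition, one has
$\|v\|_{W^{n+2,r}}\le C(\|Av\|_{W^{n,r}}+\|v\|_{L^r})$; see \cite{ADN}. Applied to the
last display, this gives \eqref{eq:reg} for $n=1,2$, and then passes from $n$ to $n+2$.
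\end{proof}

From now on we write $F[u]=\Phi(t,x,W_\delta u)$.

\begin{definition}
A \emph{solution} of \eqref{eq:sys}--\eqref{eq:ic} with a control
$\mu\in C(J\times\overline\Omega)$ is a function $u\in C(J,H)$, smooth on
$(0,a]\times\overline\Omega$, such that $F[u]$ is bounded and
\[
u=S_\alpha(\cdot)u_0+K(F[u]+V_\sigma\mu).
\]
\end{definition}

We fix one solution $\bar u$, with control $\bar\mu$, and call it the \emph{reference}.
If $\Phi(t,x,0)=0$ and $u_0=0$, one may take $\bar u=\bar\mu=0$. References with
nonzero initial data appear in Section~\ref{sec:4}.

\begin{lemma}\label{lem:steps}
For every $\mu\in\D$ there is exactly one solution $u_\mu$ with control $\bar\mu+\mu$
that equals $\bar u$ near $t=0$. If $V_\sigma\mu=V_\sigma\mu'$ on $[0,t]$, then
$u_\mu=u_{\mu'}$ on $[0,t]$.
\end{lemma}

\begin{proof}
We seek a fixed point $w=u_\mu-\bar u$ of the map
\[
\mathcal N:\D\to\D,\qquad \mathcal Nw=K(F[\bar u+w]-F[\bar u]+V_\sigma\mu).
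\]
For $\tau>0$ let $\ell=\min_i\min_{\tau\le t\le a}(t-\delta_i(t))>0$. If two functions
agree up to a time $t\ge\tau$, their images agree up to time $t+\ell$. For small $\tau$,
the functions $0$ and $\mathcal N0$ agree on $[0,\tau]$. Hence the iterates
$\mathcal N^n0$ are eventually constant in $n$. The same stepping argument proves
uniqueness and the last assertion.
\end{proof}

No claim is made about solutions that leave the reference at $t=0$.

\begin{definition}
A path $v\in C(J,H)$ is \emph{reachable at zero cost} if, for all $\epsilon\in(0,a)$
and $l\in\mathbb N$, there is $\mu\in C_c^\infty((0,\epsilon)\times\Omega)$ such that
\[
\|\mu\|_{C^l(J\times\overline\Omega)}<\epsilon,\qquad \|u_\mu-v\|_J<\epsilon .
\]
The set of these paths is denoted by $\Z$. It is closed in $C(J,H)$ and contains $\bar u$.
\end{definition}

\section{Main results}\label{sec:3}

Put $\nu_i=(k_i-2)_+$, $\nu=\nu_p$ and $\delta=\delta_p$, and let $\delta^n$ be the $n$th
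iterate of $\delta$. We write $\partial_p\Phi=\partial\Phi/\partial y_p$, and $\mathbf e_p$
is the last basis vector of $\R^p$. A \emph{section} of $\Phi$ is a function
$s\mapsto\Phi(t,x,y_1,\dots,y_{p-1},s)$. Our hypotheses are the following.

\begin{enumerate}
\item[(H$_1$)] The function $b_1$ has no zero in $\Omega$, and $\sigma_j<\sigma_1$ on
$(0,a]$ for $j\ge2$.

\item[(H$_2$)] The operator $A_p=\sum_{|\beta|\le k_p}a_\beta\partial_x^\beta$ has order
$k_p\ge3$, and for some $\xi\in\mathbb Z^d$ the function
$\mathfrak a(x)=\sum_{|\beta|=k_p}a_\beta(x)\xi^\beta$ has no zero in $\Omega$. Moreover,
there is a continuous, strictly increasing $\omega:(0,a]\to\R$ such that, for all $t\in(0,a]$,
\[
\omega(t)-\omega(\delta_p(t))=\nu_p,\qquad
\omega(t)-\omega(\delta_i(t))>\nu_i\quad(i<p).
\]

\item[(H$_3$)] One of the following holds.
\begin{enumerate}
\item[(a)] $\Phi$ is bounded, the range of every section contains
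$\cI:=(\inf\Phi,\sup\Phi)$, and $\partial_p\Phi(t,x,W_\delta\bar u)\ne0$ for almost all $(t,x)$.
\item[(b)] $\partial_p\Phi$ has no zero, and no section has an affine minorant or an
affine majorant. In this case $\cI:=\R$.
\end{enumerate}
\end{enumerate}

\begin{remark}\label{rem:H}
We comment on the hypotheses.
\begin{enumerate}
\item The equation for $\omega$ can always be solved: take $\omega$ affine on
$[\delta(a),a]$, with increment $\nu$, and extend it by the equation. The inequalities
are then automatic for $k_i\le2$. For $\delta_i(t)=\rho_it$, a multiple of $\log t$ works
whenever $\nu_i/\log(1/\rho_i)$ has a strict maximum at $i=p$.
\item If $p=1$ and $\bar u=0$, then (a) holds for every bounded $\Phi\in C^\infty(\R)$
with $\Phi(0)=0$ and $\Phi'(0)\ne0$.
\item Under (H$_1$), steering only the final state with unrestricted controls is easy.
Take $z=\chi(t)\phi(x)$, with $\phi\in C_c^\infty(\Omega)$, $\chi(a)=1$ and $\chi$ smooth and
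supported sufficiently close to $a$. A control $\mu\in\D$ with
$b_1\mu(\sigma_1(t))=(\Dt+A)z$ gives $u_\mu=\bar u+z$. The issues below are the cost, the
time of action, and the whole trajectory.
\end{enumerate}
\end{remark}

We assume (H$_1$)--(H$_3$) up to the end of the proof of Theorem~\ref{thm:main}. Let
$(v_\lambda)_{\lambda\in\mathbb N}$ be a family in $\D$ that vanishes on a common initial
interval. We write $v\in\cO_t(m)$ if
\[
\sup_{[0,t]\times\Omega}|\partial_t^j\partial_x^\beta v_\lambda|\le
C_{j,\beta,\epsilon}\,\lambda^{m+|\beta|+\epsilon}\qquad\text{for all }j,\ \beta\text{ and }\epsilon>0 .
\]
Clearly $v\in\cO_{\delta_i(t)}(m)$ implies $v\circ\delta_i\in\cO_t(m)$.

For a function $G(t,x,\theta)$ with $\theta\in\T$, let $\langle G\rangle$ be its mean in
$\theta$, and let
\[
G^\lambda(t,x)=G(t,x,\lambda\,\xi\cdot x).
\]
A \emph{profile} on an open set $U\subset(0,a)\times\Omega$ is a function
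$G\in C_c^\infty(U\times\T)$ with $\langle G\rangle=0$. The operator $\partial_\theta$ is
invertible on the profiles on $U$. Finally, put $\varrho=-\mathfrak a/(\kappa|\xi|^2)$.

\begin{lemma}\label{lem:calc}
The following rules hold.
\begin{enumerate}
\item If $g\in\cO_t(m)$, then $A_iKg\in\cO_t(m+\nu_i)$.
\item If $G$ is a profile, then
$A_pKG^\lambda-\lambda^\nu(\varrho\,\partial_\theta^\nu G)^\lambda\in\cO_a(\nu-1)$.
\item Let $Y:(0,a]\times\overline\Omega\to\R^p$ be smooth and independent of $\lambda$. If
$v\in\cO_t(m)^p$ and $m\le-1$, then
\[
\Phi(\cdot,Y+v)-\Phi(\cdot,Y)-\nabla_y\Phi(\cdot,Y)\cdot v\in\cO_t(2m).
\]
\end{enumerate}
\end{lemma}

\begin{proof}
(1) By \eqref{eq:reg}, $\|\partial_t^jKg\|_{W^{n,r}}\le C\lambda^{m+(n-2)_++\epsilon}$ on $[0,t]$.
The inequality $\|v\|_\infty\le C\|v\|_{L^r}^{1-d/r}\|v\|_{W^{1,r}}^{d/r}$, valid for $r>d$,
gives the same bound in $C^n(\overline\Omega)$ with an extra factor $\lambda^{d/r}$. Here
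$r$ is arbitrarily large. It remains to note that $(k_i+|\beta|-2)_+\le\nu_i+|\beta|$.

(2) Let $z=-\lambda^{-2}(\kappa|\xi|^2)^{-1}(\partial_\theta^{-2}G)^\lambda$. This function
satisfies the boundary condition, and differentiation gives
\[
(\Dt+A)z-G^\lambda\in\cO_a(-1),\qquad
A_pz-\lambda^\nu(\varrho\,\partial_\theta^\nu G)^\lambda\in\cO_a(\nu-1).
\]
Apply $A_pK$ to the first relation, and use (1) and Lemma~\ref{lem:K}.

(3) By Taylor's formula, the expression equals
$\int_0^1(1-s)\nabla_y^2\Phi(\cdot,Y+sv)(v,v)\,ds$. The family $v$ is uniformly bounded and
vanishes on a common initial interval. Outside that interval, the chain rule gives
$|\partial_t^j\partial_x^\beta[\nabla^2_y\Phi(\cdot,Y+sv)]|\le C\lambda^{|\beta|}$.
Leibniz's rule completes the proof.
\end{proof}

Consider an interval $I=[s_0,t_0]\subset(0,a]$ and an integer $N\ge1$. Put
$s_n=\delta^n(s_0)$, $t_n=\delta^n(t_0)$ and $\vartheta=\omega(t_0)-\omega(s_0)$. We call $(I,N)$
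\emph{admissible} if $0<\vartheta\le1$ and
\begin{equation}\label{eq:adm}
\omega(t_n)-\omega(\delta_i(t_n))\ge\nu_i+\vartheta\quad(i<p,\ 0\le n\le N),\qquad
\sigma_j(t_N)\le\sigma_1(s_N)\quad(j\ge2).
\end{equation}
The next lemma is the central step. It produces a prescribed oscillation of size one
on $I$, and leaves the past almost unchanged.

\begin{lemma}\label{lem:amp}
Let $(I,N)$ be admissible and $\mu\in\D$. Put $Y=W_\delta u_\mu$, $c=\partial_p\Phi(\cdot,Y)$ and
\[
U=\{(t,x)\in(s_0,t_0)\times\Omega:\ c(\delta^n(t),x)\ne0\text{ for }1\le n<N\}.
\]
For every profile $G$ on $U$ there are controls
$\mu_\lambda\in C_c^\infty\bigl((\sigma_1(s_N),\sigma_1(t_N))\times\Omega\bigr)$ such that
$\|\mu_\lambda\|_{C^l}=O(\lambda^{l-N\nu})$ for every $l$, and
\begin{equation}\label{eq:amp}
W_\delta u_{\mu+\mu_\lambda}-Y-G^\lambda\mathbf e_p\longrightarrow0
\quad\text{uniformly on }(0,t_0]\times\Omega .
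\end{equation}
\end{lemma}

\begin{proof}
\textit{Step 1: the control.} Define profiles $G_1,\dots,G_N$ by
\begin{align*}
\varrho(x)\,\partial_\theta^\nu G_1(\delta(t),x,\theta)&=G(t,x,\theta),\\
c(t,x)\,\varrho(x)\,\partial_\theta^\nu G_{n+1}(\delta(t),x,\theta)&=G_n(t,x,\theta)\qquad(1\le n<N),
\end{align*}
where the $(t,x)$-support of $G_n$ is the image of that of $G$ under
$(t,x)\mapsto(\delta^n(t),x)$. The definition of $U$ permits the divisions by $c$.
Define $\mu_\lambda$ by
\[
b_1\,\mu_\lambda(\sigma_1(t))=\lambda^{-N\nu}G_N^\lambda(t),
\]
and extend it by zero. It has the stated support and size. The function
$g=V_\sigma\mu_\lambda$ lies in $\cO_a(-N\nu)$. By \eqref{eq:adm}, it equals
$\lambda^{-N\nu}G_N^\lambda$ on $[0,t_N]$.

Let $w=u_{\mu+\mu_\lambda}-u_\mu$. Then
\begin{equation}\label{eq:phi}
w=K\varphi,\qquad \varphi=\Phi(\cdot,Y+W_\delta w)-\Phi(\cdot,Y)+g .
\end{equation}
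By Lemma~\ref{lem:steps}, $w$ and $\varphi$ vanish on $[0,s_N]$. Admissibility gives
$\omega(\delta_i(t_N))\le\omega(t_N)-\vartheta=\omega(s_N)$ for all $i$, including $i=p$.
Hence $W_\delta w=0$ on $[0,t_N]$, and
\begin{equation}\label{eq:start}
\varphi=\lambda^{-N\nu}G_N^\lambda\quad\text{on }[0,t_N].
\end{equation}

\textit{Step 2: a bound up to time $s_0$.} Normalize $\omega(s_0)=0$ and put
$m(t)=\lceil\omega(t)\rceil-1$. Since the $\nu_i$ are integers, (H$_2$) gives
\[
m(\delta_i(t))+\nu_i\le m(t)\qquad(1\le i\le p).
\]
Also, $-N\nu\le m(t)\le-1$ for $s_N<t\le s_0$. We claim that
\begin{equation}\label{eq:rough}
\varphi\in\cO_t(m(t))\qquad(0<t\le s_0).
\end{equation}
This is trivial for $t\le s_N$. Let $s_N<t\le s_0$, and suppose that the claim holds at
the times $\delta_1(t),\dots,\delta_p(t)$. Lemma~\ref{lem:calc}(1) gives
$W_\delta w\in\cO_t(m(t))^p$. Then \eqref{eq:phi} and Lemma~\ref{lem:calc}(3) give the claim
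at $t$. Since $t-\delta_i(t)$ has a positive lower bound on $[s_N,a]$, finitely many such
steps prove \eqref{eq:rough}.

Now let $i<p$ and $0\le n<N$. As $\omega(t_n)=\vartheta-n\nu$, condition \eqref{eq:adm} gives
$\omega(\delta_i(t_n))\le-n\nu-\nu_i$. Thus $\delta_i(t_n)\le s_0$ and
$m(\delta_i(t_n))\le-n\nu-\nu_i-1$. From \eqref{eq:rough} and Lemma~\ref{lem:calc}(1),
\begin{equation}\label{eq:side}
(A_iw)\circ\delta_i\in\cO_{t_n}(-n\nu-1)\qquad(i<p,\ 0\le n<N).
\end{equation}

\textit{Step 3: the leading term.} We show, for $n=N,N-1,\dots,1$, that
\begin{equation}\label{eq:lead}
\varphi-\lambda^{-n\nu}G_n^\lambda\in\cO_{t_n}(-n\nu-1).
\end{equation}
For $n=N$ this follows from \eqref{eq:start}. Suppose that it holds for $n+1$, where
$0\le n<N$. Parts (1) and (2) of Lemma~\ref{lem:calc} give
\begin{equation}\label{eq:top}
(A_pw)\circ\delta-\lambda^{-n\nu}(\varrho\,\partial_\theta^\nu G_{n+1})^\lambda\circ\delta
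\in\cO_{t_n}(-n\nu-1).
\end{equation}
If $n\ge1$, insert \eqref{eq:side} and \eqref{eq:top} into \eqref{eq:phi}, and apply
Lemma~\ref{lem:calc}(3) with $m=-n\nu$. The leading term is $\lambda^{-n\nu}G_n^\lambda$.
The quadratic remainder and $g$ lie in $\cO_{t_n}(-n\nu-1)$, because $2n\nu\ge n\nu+1$ and
$N\nu\ge n\nu+1$. This proves \eqref{eq:lead}.

Finally, for $n=0$, relations \eqref{eq:side} and \eqref{eq:top} state that
$W_\delta w-G^\lambda\mathbf e_p\in\cO_{t_0}(-1)^p$. This implies \eqref{eq:amp}.
\end{proof}

We next choose the oscillation. It must produce the desired mean source. It must also
keep $\partial_p\Phi$ nonzero on most of the domain, so that later signals can pass.
Fix an exponent $r$ as in Lemma~\ref{lem:K}(1).

\begin{lemma}\label{lem:prof}
Let $I\subset(0,a]$ be a compact interval, and let $U$ be an open subset of
$\operatorname{int}I\times\Omega$. Let $Y:I\times\overline\Omega\to\R^p$ and
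$f:I\times\overline\Omega\to\cI$ be continuous. For each $\eta>0$ there is a profile $G$ on $U$ with
\[
\iint_U\Bigl(\bigl|\langle\Phi(\cdot,Y+G\mathbf e_p)\rangle-f\bigr|^r
+\bigl\langle\one_{\{\partial_p\Phi(\cdot,Y+G\mathbf e_p)=0\}}\bigr\rangle\Bigr)\,dt\,dx<\eta .
\]
\end{lemma}

\begin{proof}
For $\gamma\in C^\infty(\T)$ with mean zero, let $D(t,x;\gamma)$ be the integrand with $G$
replaced by $\gamma$. For fixed $\gamma$ it is upper semicontinuous in $(t,x)$, by Fatou's
lemma. We claim that $\inf_\gamma D(t,x;\gamma)=0$ at each point. Fix the point, and let
$\phi$ be the section of $\Phi$ through $(t,x,Y(t,x))$.

In case (a), Sard's theorem provides $s\in\R$ with $\phi'(s)\ne0$ and with $\phi(s)$ as close
to $f$ as we wish. Take $\gamma=s-Y_p$ outside a short arc, and use the arc to make the mean
zero. Since $\phi$ is bounded, the contribution of the arc tends to zero with its length.

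In case (b), the graph of $\phi$ lies in no half-plane, so its convex hull is $\R^2$. Write
$(Y_p,f)$ as a finite convex combination $\sum\pi_j(s_j,\phi(s_j))$. The step function equal
to $s_j-Y_p$ on an arc of relative length $\pi_j$ has mean zero, and it makes the first term
of $D$ vanish. Its mollifications make that term arbitrarily small. The second term is
always zero. The claim follows.

Let $\eta'>0$. By semicontinuity and Vitali's covering theorem, there are finitely many
disjoint closed balls $B_j\subset U$ and functions $\gamma_j$ such that
$D(\cdot;\gamma_j)<\eta'$ on $B_j$ and $|U\setminus\bigcup B_j|<\eta'$. Put
$G=\sum\chi_j(t,x)\gamma_j(\theta)$, with smooth cutoffs $0\le\chi_j\le1$ supported in $B_j$.
Outside the balls the integrand is $D(\cdot;0)$, which is bounded independently of $\eta'$.
On the balls it is bounded independently of the cutoffs. It suffices to take first $\eta'$
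small, and then $\chi_j=1$ on all but a sufficiently small part of $B_j$.
\end{proof}

We also need two elementary facts about a continuous function $\Psi$ on
$I\times\overline\Omega\times\T$. First, approximation by trigonometric polynomials in $\theta$
and the Riemann--Lebesgue lemma give
\begin{equation}\label{eq:avg}
\Psi^\lambda\rightharpoonup\langle\Psi\rangle\quad\text{weakly-$*$ in }L^\infty(I\times\Omega).
\end{equation}
Second, if $c_\lambda-\Psi^\lambda\to0$ uniformly, then
\begin{equation}\label{eq:zero}
\limsup_{\lambda\to\infty}|\{c_\lambda=0\}|\le\iint_{I\times\Omega}\langle\one_{\{\Psi=0\}}\rangle .
\end{equation}
To see this, apply \eqref{eq:avg} to $\chi(\Psi/\epsilon)$, where $\chi\ge0$ is continuous,
compactly supported and equal to $1$ near $0$, and then let $\epsilon\to0$.

\begin{theorem}\label{thm:main}
Assume (H$_1$)--(H$_3$). In case (a),
\[
\Z=\bigl\{S_\alpha(\cdot)u_0+K(f+V_\sigma\bar\mu):\ f\in L^\infty(J\times\Omega),\
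\inf\Phi\le f\le\sup\Phi\bigr\}.
\]
In case (b),
\[
\Z=\{v\in C(J,H):\ v(0)=u_0\}.
\]
\end{theorem}

\begin{proof}
Let $f:J\times\overline\Omega\to\cI$ be continuous, and let
$v=S_\alpha(\cdot)u_0+K(f+V_\sigma\bar\mu)$. In Steps 1--3 we prove that $v\in\Z$.
Fix $\epsilon$ and $l$.

\textit{Step 1: a partition of time.} Choose an integer $N_*$ with $N_*\nu>l$. Since
$\delta^M(a)\to0$, we can fix $M\ge1$ such that $\tau_0=\delta^M(a)$ satisfies
\[
\tau_0<\epsilon,\qquad \bigl\|K\bigl(\one_{[0,\tau_0]}(F[\bar u]-f)\bigr)\bigr\|_J<\epsilon/2 .
\]
Put $\tau^*=\delta^{M+N_*}(a)$ and $\tau_*=\delta(\tau^*)$. Divide $[\tau_0,a]$ at points
$\tau_0<\dots<\tau_L=a$ with $\omega(\tau_{j+1})-\omega(\tau_j)=\vartheta$, where
$1/\vartheta\in\mathbb N$. Each $I_j=[\tau_j,\tau_{j+1}]$ lies in an interval
$[\delta^{n+1}(a),\delta^n(a)]$ with $0\le n<M$. For that $n$ set $N_j=M+N_*-n$. Then
\[
N_*<N_j\le M+N_*,\qquad \delta^{N_j}(I_j)\subset[\tau_*,\tau^*].
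\]
The strict inequalities in (H$_1$) and (H$_2$) hold uniformly on $[\tau_*,a]$. We may
therefore fix $\vartheta$ so small that all the pairs $(I_j,N_j)$ are admissible.

\textit{Step 2: induction over the intervals.} Let $\eta>0$. We construct controls
$\mu^0=0,\mu^1,\dots,\mu^L$. For each $j$ put
$c_j=\partial_p\Phi(\cdot,W_\delta u_{\mu^j})$ and
\[
E_j=\bigl\|K\bigl(\one_{[0,\tau_j]}(F[u_{\mu^j}]-f)\bigr)\bigr\|_J,\qquad
Z_j=\bigl|\{c_j=0\}\cap([\tau_*,\tau_j]\times\Omega)\bigr| .
\]
Thus $E_0<\epsilon/2$, and $Z_0=0$ by (H$_3$).

Given $\mu^j$, let $Y$ and $U$ be as in Lemma~\ref{lem:amp} for $\mu^j$ and $(I_j,N_j)$. For
$1\le n<N_j$ we have $\delta^n(I_j)\subset[\tau_*,\tau_j]$. Hence
\begin{equation}\label{eq:bad}
|(I_j\times\Omega)\setminus U|\le C_1Z_j,\qquad C_1=\sum_{n=1}^{M+N_*}(\min\delta')^{-n}.
\end{equation}
Take $G$ from Lemma~\ref{lem:prof}, and then $\mu_\lambda$ from Lemma~\ref{lem:amp}. We set
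$\mu^{j+1}=\mu^j+\mu_\lambda$, with $\lambda$ large. Since $N_j\nu>l$, we can ensure that
$\|\mu_\lambda\|_{C^l}<\eta$.

Apply \eqref{eq:zero} on $[\tau_*,\tau_{j+1}]$ with $\Psi=\partial_p\Phi(\cdot,Y+G\mathbf e_p)$,
as we may by \eqref{eq:amp}. Since $G=0$ for $t\le\tau_j$, we obtain for large $\lambda$
\begin{equation}\label{eq:Zrec}
Z_{j+1}\le(1+C_1)Z_j+2\eta .
\end{equation}
By \eqref{eq:amp} and \eqref{eq:avg}, $F[u_{\mu^j+\mu_\lambda}]$ converges weakly in
$L^r([0,\tau_{j+1}]\times\Omega)$ to $\langle\Phi(\cdot,Y+G\mathbf e_p)\rangle$. This limit equals
$F[u_{\mu^j}]$ for $t\le\tau_j$. As $K$ is compact, for large $\lambda$ we also have
\begin{equation}\label{eq:Erec}
E_{j+1}\le E_j+\|K\|\,(\eta+C_1C_2Z_j)^{1/r}+\eta .
\end{equation}
Here $C_2=(2\sup|\Phi|)^r$ in case (a). In case (b) the set in \eqref{eq:bad} has measure
zero, and we take $C_2=0$.

\textit{Step 3: the final error.} The numbers $L$, $C_1$ and $C_2$ do not depend on $\eta$.
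By \eqref{eq:Zrec} and \eqref{eq:Erec}, $Z_j=O(\eta)$ and $E_L\le E_0+O(\eta^{1/r})$. The control
$\mu=\mu^L$ satisfies $\|\mu\|_{C^l}<L\eta$ and
\begin{equation}\label{eq:supp}
\mu\in C_c^\infty\bigl((\sigma_1(\tau_*),\sigma_1(\tau^*))\times\Omega\bigr),\qquad
\tau_*=\delta(\tau^*),\quad \tau^*<\epsilon .
\end{equation}
Moreover, $\|u_\mu-v\|_J\le E_L+\|KV_\sigma\mu\|_J$. Taking $\eta$ small gives $v\in\Z$.

\textit{Step 4: the closure.} In case (a), a measurable $f$ with values in
$\overline\cI$ is a limit in $L^r$ of continuous functions with values in $\cI$. Since $\Z$ is
closed, it contains the stated set. Conversely, suppose that $u_{\mu_n}\to v$ with
$\mu_n\to0$ uniformly. A subsequence of $F[u_{\mu_n}]$ converges weakly in $L^r$ to some $f$
with values in $\overline\cI$, and then $v=S_\alpha(\cdot)u_0+K(f+V_\sigma\bar\mu)$.

In case (b), $f$ is an arbitrary continuous function. By Lemma~\ref{lem:K}, the functions $Kf$
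include all elements of $\D$ that satisfy the boundary condition. These are dense in
$\{w\in C(J,H):w(0)=0\}$. Hence $\Z$ contains every path starting at $u_0$, and it clearly
contains no other.
\end{proof}

Theorem~\ref{thm:main} is also a strong instability statement, and we claim no robustness
for its controls. We now show that the order three cannot be lowered. Hypotheses
(H$_1$)--(H$_3$) are not needed here.

\begin{theorem}\label{thm:low}
Suppose that $\nabla_y\Phi$ is bounded, that $k_i\le2$ for all $i$, and that
$\delta_i'(0)<1$ whenever $k_i=2$. Then there are $l\in\mathbb N$ and $C>0$ such that
\[
\|u_\mu-\bar u\|_{L^2(J,H^2(\Omega))}\le C\|\mu\|_{C^l}\qquad\text{for all }\mu\in\D .
\]
In particular, $\Z=\{\bar u\}$.
\end{theorem}

\begin{proof}
Let $l\ge a$ be an integer, $R=(l/a)^\alpha$, and $[v]=\|t^{-l}v\|_{L^2(J,H)}$. This norm is finite
on $\D$. Write $w=u_\mu-\bar u=K\varphi$, where $\varphi=F[u_\mu]-F[\bar u]+V_\sigma\mu$.

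For $0<s\le t\le a$ we have $(s/t)^l\le e^{-l(t-s)/a}$. On the $n$th eigenfunction, the kernel
of $K$ multiplied by $e^{-lt/a}$ has $L^1$ norm at most $(R+\Lambda_n)^{-1}$. Young's inequality gives
\[
[Aw]\le[\varphi],\qquad [w]\le R^{-1}[\varphi].
\]
By elliptic regularity and interpolation, $[A_iw]\le C[\varphi]$ if $k_i=2$, and
$[A_iw]\le CR^{-1/2}[\varphi]$ if $k_i\le1$. The constants do not depend on $l$.

Let $\rho_i=\sup_{t>0}\delta_i(t)/t\le1$. A change of variables gives
$[v\circ\delta_i]\le(\min\delta_i')^{-1/2}\rho_i^{\,l}[v]$. By hypothesis there is $\rho<1$ such
that $\rho_i\le\rho$ whenever $k_i=2$. Therefore
\[
[\varphi]\le C(\rho^{\,l}+R^{-1/2})[\varphi]+[V_\sigma\mu].
\]
Fix $l$ so large that the coefficient of $[\varphi]$ on the right is at most $1/2$. Taylor's
formula gives $|\mu(t,x)|\le t^l\|\mu\|_{C^l}$, so that $[V_\sigma\mu]\le C\|\mu\|_{C^l}$. The estimate follows.
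\end{proof}

\begin{corollary}\label{cor:iff}
Assume (H$_1$). Let $p=1$, $A_1=\partial_{x_1}^k$, $\delta'(0)<1$ and $\bar u=\bar\mu=0$. Let
$\Phi\in C^\infty(\R)$ satisfy $\Phi(0)=0$, with $\Phi'$ positive and bounded. Then every
$v\in C(J,H)$ with $v(0)=0$ is reachable at zero cost if and only if $k\ge3$ and $\Phi$ has
neither an affine minorant nor an affine majorant.
\end{corollary}

\begin{proof}
Sufficiency follows from Theorem~\ref{thm:main} and Remark~\ref{rem:H}(1). The necessity of
$k\ge3$ follows from Theorem~\ref{thm:low}. Suppose that $\Phi(y)\ge c_0+c_1y$. Take a nonzero
$\psi\ge0$ in $C_c^\infty((\delta(a),a)\times\Omega)$, and for $u\in\D$ put
\[
\mathcal L(u)=\iint\bigl(\Dt u+Au-c_1(A_1u)\circ\delta\bigr)\psi\,dt\,dx .
\]
Integration by parts extends $\mathcal L$ to a continuous linear functional on $C(J,H)$. The
equation gives $\mathcal L(u_\mu)\ge\iint(c_0+V_\sigma\mu)\psi$, so $\mathcal L$ is bounded below on $\Z$.
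But $K\psi$ vanishes on $[0,\delta(a)]$, whence $\mathcal L(K\psi)=\iint\psi^2>0$. Thus $-sK\psi\notin\Z$
for large $s$. A majorant is treated in the same way.
\end{proof}

Theorem~\ref{thm:main} asks only for a small smooth source, and the nonlinearity can itself
manufacture such a source from a few actuators. We prove this on the circle, for the system
\begin{equation}\label{eq:four}
\Dt u-\partial_x^2u=\Phi\bigl(\partial_x^ku(\delta(t),x)\bigr)+\mathbf m(t)\cdot e(x),\qquad u(0)=0,
\end{equation}
where $\mathbf m(t)\in\R^4$ and $e(x)=(\cos x,\sin x,\cos2x,\sin2x)$. The reference is the rest state.

\begin{lemma}\label{lem:ridge}
Let $\Phi:\R\to\R$ be Lipschitz and not affine. For each real $g\in C^\infty(\T)$ there is a real
Schwartz function $\psi_g$ on $\R^4$ such that
\[
\int\Phi(z\cdot e(x))\,\psi_g(z)\,dz=g(x),\qquad \int\psi_g\,dz=0,\qquad\int z\,\psi_g\,dz=0,
\]
and $|\psi_g(z)|\le C_n\|g\|_{C^n}(1+|z|)^{-n}$ for every $n$, with $C_n$ independent of $g$.
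\end{lemma}

\begin{proof}
Since $\Phi$ is not a polynomial, its Fourier transform is not supported at the origin. Since
$\Phi$ is real, that support is symmetric. So there is a Schwartz function $\beta$ with
$\hat\beta\in C_c^\infty((0,\infty))$ and $\int\Phi\beta=1$.

Identify $\R^4$ with $\mathbb C^2$, so that $e(x)=(e^{ix},e^{2ix})$. Choose
$\chi\in C_c^\infty(\mathbb C)$ with $\chi(1)=1$ and $\chi(-1)=0$. Define $\psi$ through its Fourier transform,
\[
\hat\psi(\zeta_1,\zeta_2)=\hat\beta(|\zeta_1|)\,g(\arg\zeta_1)\,\chi\bigl(\zeta_2|\zeta_1|/\zeta_1^2\bigr).
\]
This is smooth, it is supported in a fixed compact set not containing $0$, and
$\|\hat\psi\|_{C^n}\le C_n\|g\|_{C^n}$. The decay and the two moment conditions follow.

For all real $s$ we have $\hat\psi(se(x))=g(x)\hat\beta(s)$. Hence the image of $\psi\,dz$ under
$z\mapsto z\cdot e(x)$ is $g(x)\beta(y)\,dy$, and $\int\Phi(z\cdot e(x))\psi(z)\,dz=g(x)$. Take
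$\psi_g=\operatorname{Re}\psi$.
\end{proof}

\begin{theorem}\label{thm:four}
Let $k\ge3$. Let $\Phi\in C^\infty(\R)$ have bounded derivatives of all positive orders, with
$\Phi(0)=0$ and $\Phi'(0)\ne0$. Suppose that either
\begin{enumerate}
\item[(a)] $\Phi$ is bounded, and $v=Kf$ for a measurable $f$ with $\inf\Phi\le f\le\sup\Phi$; or
\item[(b)] $\Phi$ satisfies (H$_3$)(b), and $v\in C(J,H)$ with $v(0)=0$.
\end{enumerate}
Then for each $\epsilon\in(0,a)$ there is $\mathbf m\in C_c^\infty((0,\epsilon),\R^4)$ such that the
solution of \eqref{eq:four} vanishing near $t=0$ satisfies
\[
\sup_{\epsilon\le t\le a}\|u(t)-v(t)\|<\epsilon .
\]
\end{theorem}

\begin{proof}
\textit{Step 1: a distributed control.} Let $0<\eta<\epsilon$. Apply Theorem~\ref{thm:main} with
$V_\sigma$ the identity and $l=6$. By \eqref{eq:supp}, there are an interval $I^*=(\tau_*,\tau^*)$
and $g\in C_c^\infty(I^*\times\T)$ with
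\[
\tau^*<\epsilon,\qquad \tau_*=\delta(\tau^*)=\delta^{P}(a),\qquad
\|g\|_{C^6}<\eta,\qquad\|u_g-v\|_J<\eta ,
\]
for some integer $P$. Put $X=C^{kP}(\T)$.

\textit{Step 2: convexification.} Let
\[
\bar\psi(z)=\sup\{|\psi_{g(t)}(z')|:\ t\in J,\ |z'|\ge|z|\}.
\]
This function is radial and rapidly decreasing. Lemma~\ref{lem:ridge} with $n=6$ gives
$\int(1+|z|)\bar\psi\,dz\le C\eta$, where $C$ depends only on $\Phi$. For small $\eta$ we obtain a
probability measure $\pi_t$ by adding to $(\psi_{g(t)}+\bar\psi)\,dz$ an atom of mass
$1-\int\bar\psi$ at the origin.

As $|e(x)|$ is constant, the number $b=\int\Phi(z\cdot e(x))\bar\psi(z)\,dz$ does not depend on $x$,
and $|b|\le C\eta$. The map $\Xi(z)=(z,\Phi(z\cdot e))$, from $\R^4$ to $\R^4\times X$, is continuous
and of polynomial growth, and
\[
\int\Xi\,d\pi_t=(0,g(t)+b).
\]
Hence $(0,g(t)+b)$ belongs to the closed convex hull of $\Xi(\R^4)$.

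\textit{Step 3: fast switching.} We claim that there are $z_n\in C_c^\infty(I^*,\R^4)$ such that
\begin{gather}
K\bigl(\Phi(z_n\cdot e)\bigr)\to K(g+b\one_{I^*})\quad\text{in }C(J,X),\label{eq:ch1}\\
\sup_{\tau^*\le t\le a}\Bigl|\int_{I^*}(t-\delta(s))^{-1-\alpha}\delta'(s)\,z_n(s)\,ds\Bigr|\to0 .\label{eq:ch2}
\end{gather}
Given $\eta'>0$, approximate $(0,g(t)+b)$ on $I^*$, uniformly within $\eta'$, by a step function
$\gamma$ whose values are finite convex combinations of values of $\Xi$. Divide each step into $n$
equal parts, and each part in proportion to the convex weights. Let $z_n$ take the corresponding
values. By altering $z_n$ on a set of measure less than $1/n$, we make it smooth and compactly
supported in $I^*$, keeping the sequence bounded. Then $\Xi(z_n)-\gamma$ is uniformly bounded, and
its integrals over subintervals are uniformly $O(1/n)$.

By \eqref{eq:sub} and the continuity of the heat kernel in $L^1(\T)$ for $t>0$, the kernel
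$t^{\alpha-1}T_\alpha(t)$ is Bochner integrable on $J$ in the operator norm of $X$. The kernel in
\eqref{eq:ch2} is continuous on $[\tau^*,a]\times\overline{I^*}$. Approximating both kernels by step
functions, we see that the errors in \eqref{eq:ch1} and \eqref{eq:ch2} have upper limit at most
$C\eta'$, with $C$ independent of $\eta'$. A diagonal choice proves the claim.

\textit{Step 4: the four controls.} Let $E$ be the span of the components of $e$. It is invariant
under $A$, and $\partial_x^k$ is invertible on it. Define $h_n\in C_c^\infty(\delta(I^*),E)$ by
\[
\partial_x^kh_n(\delta(t))=z_n(t)\cdot e .
\]
Let $\chi(t)$ be smooth, equal to $1$ on $[0,\tau^*]$, and supported in $[0,\epsilon)$. Put
\[
\mathbf m_n\cdot e=\chi\,(\Dt+A)h_n,\qquad r_n=(1-\chi)\,\Dt h_n .
\]
Then $\mathbf m_n\in C_c^\infty((0,\epsilon),\R^4)$ and $K(\mathbf m_n\cdot e)=h_n-Kr_n$. If $\alpha=1$,
then $r_n=0$. If $\alpha<1$, then for $t\ge\tau^*$,
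\[
\Dt h_n(t)=-\frac{\alpha}{\Gamma(1-\alpha)}\int_0^{\tau_*}(t-s)^{-1-\alpha}h_n(s)\,ds ,
\]
so $r_n\to0$ in $C(J,E)$ by \eqref{eq:ch2}.

Write the solution with control $\mathbf m_n$ as $h_n+v_n$. Then
\[
v_n=K\bigl(\Phi(z_n\cdot e+\partial_x^kv_n\circ\delta)-r_n\bigr).
\]
The method of steps gives $v_n=0$ on $[0,\tau_*]$. Thus $v_n\circ\delta$ vanishes for $t\le\tau^*$,
while $z_n$ vanishes for $t\ge\tau^*$. Since $\Phi(0)=0$,
\[
v_n=y_n+K\Phi(\partial_x^kv_n\circ\delta),\qquad y_n=K\bigl(\Phi(z_n\cdot e)-r_n\bigr).
\]
The function $\tilde v=u_g+K(b\one_{I^*})$ vanishes on $[0,\tau_*]$. It solves the same equation with
$y=K(g+b\one_{I^*})$ in place of $y_n$, because $K(b\one_{I^*})$ does not depend on $x$.

We have $y_n\to y$ in $C(J,X)$. So, for $j+k\le kP$, convergence $v_n\to\tilde v$ in
$C([0,\delta(t)],C^{j+k}(\T))$ implies convergence in $C([0,t],C^j(\T))$. Starting from
$\tau_*=\delta^P(a)$, we obtain uniform convergence on $J\times\T$ after $P$ steps. Finally, $h_n=0$ on
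$[\epsilon,a]$, and $\|\tilde v-v\|_J\le C\eta$ with $C$ independent of $\eta$. Choose $\eta$ small, and
then $n$ large.
\end{proof}

In case (a) the class of targets is optimal up to the four directly actuated modes. Indeed, every
solution of \eqref{eq:four} is the sum of an $E$-valued function and a function $Kf$ with
$\inf\Phi\le f\le\sup\Phi$.

\section{An example}\label{sec:4}

We return to the equation of \cite[Section 4]{DT}, with a smooth positive diffusivity and a Cauchy
condition. For $0<a<\pi/2$, $x\in(0,\pi)$ and $p,q\ge1$, consider
\begin{equation}\label{eq:ex}
\Dt u-\kappa(x)\,\partial_x^2u=\phi\Bigl(\sum_{i=1}^p\partial_x^iu\bigl(\sin(t/i),x\bigr)\Bigr)
+\sum_{j=1}^q\mu\bigl(\sin(t/j),x\bigr),
\end{equation}
\begin{equation}\label{eq:exbc}
u(t,0)=u(t,\pi)=0,\qquad u(0,x)=u_0(x),
\end{equation}
where $\phi$ is smooth and Lipschitz, and $\phi(0)=0$. The standing assumptions and (H$_1$) are clear.

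Let $p\ge3$. To verify (H$_2$), take $\xi=1$ and consider $g_n=p^n\delta_p^n$. These functions satisfy
$g_0(t)=t$ and $g_{n+1}=p^{n+1}\sin(p^{-n-1}g_n)$. Hence
\[
0\le g_n(t)-g_{n+1}(t)\le\frac{t^3}{6p^{2n+2}},\qquad g_n'\ge\prod_{j\ge1}\cos(p^{-j}a)>0 .
\]
They converge uniformly to a continuous, strictly increasing function $g$, the Koenigs function of
$\delta_p$. It satisfies $g\circ\delta_p=g/p$ and
\[
t-\frac{t^3}{6(p^2-1)}\le g(t)\le t .
\]
Put $\omega=(p-2)\log g/\log p$. The equation in (H$_2$) holds, and so do the inequalities for $i\le2$.
Let $3\le i<p$. Then $p^2-1\ge i(i+2)$ and $1-t^2/(20i^2)\ge i/(i+2)$ on $J$, so that
\[
i\,g(\sin(t/i))\le i\sin(t/i)\le t-\frac{t^3}{6i^2}\Bigl(1-\frac{t^2}{20i^2}\Bigr)\le g(t).
\]
Since $\log s/(s-2)$ is strictly decreasing for $s>2$, we conclude that
\[
\omega(t)-\omega(\delta_i(t))\ge(p-2)\frac{\log i}{\log p}>i-2 .
\]

Take $u_0=0$ and the rest state as reference. For every $\alpha\in(0,1]$ and every $q$,
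Theorems~\ref{thm:main} and \ref{thm:low} give the following.
\begin{enumerate}
\item If $p\le2$, only the zero path is reachable at zero cost.
\item If $p\ge3$, $\phi$ is bounded and $\phi'(0)\ne0$, the paths reachable at zero cost are exactly
the mild solutions, with zero initial and boundary values, of
\[
\inf\phi\le\Dt v-\kappa\,\partial_x^2v\le\sup\phi .
\]
\item If $p\ge3$ and $\phi=\operatorname{arsinh}$, every continuous path in $L^2(0,\pi)$ that starts at
$0$ is reachable at zero cost. Indeed, $\phi'>0$, and $\phi$ is sublinear and unbounded in both
directions, so (H$_3$)(b) holds.
\end{enumerate}

Finally, in the third case, let $u_0\in C^\infty([0,\pi])$ be any function vanishing at the endpoints.
The constant path $u_0$ solves \eqref{eq:ex}--\eqref{eq:exbc} with the time-independent control
\[
\mu_0=-\frac1q\Bigl(\kappa u_0''+\phi\bigl(u_0'+\dots+u_0^{(p)}\bigr)\Bigr).
\]
Let $0\le\chi\le1$ be smooth, equal to $1$ near $t=0$, and supported in $[0,\tau]$. As
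$(\chi-1)\mu_0\in\D$, Lemma~\ref{lem:steps} provides a solution with control $\bar\mu=\chi\mu_0$, and
$\bar\mu$ has $L^2$ norm $O(\sqrt\tau)$. Apply Theorem~\ref{thm:main} with this reference. It follows that
every continuous path starting at $u_0$ can be approximated, uniformly on $J$, by a total control of
arbitrarily small $L^2$ norm that is supported in an arbitrarily short initial interval.

\end{document}
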